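# Small, Sound, and Sharp: Dimension-Free Acyclicity Certificates from Hybrid-Order Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous DAG learners stop when an acyclicity constraint falls below a tolerance. We ask whether a single tolerance can certify closeness to a DAG in every dimension. For NOTEARS and DAGMA it cannot. We show that it can for the **Hybrid-Order Acyclicity Constraint (AHOC)** of Wu and Li, and we determine the tolerance required.

To certify operator-norm distance $t$, relative to the Frobenius norm, on $d$ nodes, the necessary and sufficient tolerance is $(t/n)^{(1+o(1))n}$, where $n=\min\{d,\lfloor t^{-2}\rfloor\}$. It therefore stops deteriorating at $d\approx t^{-2}$, at the **dimension-free value $t^{(3+o(1))/t^2}$**. The proof rests on an operator-norm removal theorem for directed cycles, and it rounds to an exact DAG with one linear program and two linear systems. We also characterize the entrywise cores and the unitarily invariant normalizations that admit a dimension-free certificate.

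## 1. Introduction

Zheng et al. [1] replaced the search over DAGs by an equation $h(W)=0$, and asked that positive values of $h$ measure how far a graph is from acyclic. Wu and Li [2] recently proposed AHOC, which makes two changes to the trace exponential. It adds a first-order term $|W|$ to the usual core $W\circ W$, and it divides the core by its Frobenius norm. Both changes are meant to control gradients. The core $|W|$ alone appears earlier in [3].

**The Gap: Zero Value vs. Small Value.** The correctness axiom of [2] describes the set $h=0$, whereas a solver generally delivers $h\le\eta$. Trace constraints are known to be very small on long cycles [4, 5]. Wu et al. [6] determine orders of vanishing and local error bounds near a fixed DAG, with exponents governed by the number of edges needed to complete a cycle. These results do not show that a long cycle is the worst case. Nor do they say whether any guarantee survives as $d\to\infty$, when a matrix can be far from acyclic although each individual cycle has negligible weight.

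**The Approach: Round or Count.** We prove that a matrix either has a feedback arc set of small operator norm, or carries substantial total weight on short closed walks.

The closest precedent is the acyclicity tester of Bender and Ron [7]. We follow their plan of finding a subgraph of large minimum out-degree and sampling from it. Their result, like that of Fox, Keevash and Sudakov [8], concerns edge counts in dense unweighted digraphs. Cvetković and Protasov [9] study distance to acyclicity in the row-sum norm. A qualitative relative of our theorem is de Pagter's result that irreducible positive compact operators have positive spectral radius [10]. Our sharp constant comes from the asymptotic Caccetta–Häggkvist theorem [11, 12].

**Contributions.**

- **Sharp Tolerance Law.** We determine the logarithm of the required tolerance to leading order, jointly in $d$ and $t$ (Theorem 3.3). To our knowledge this is the first dimension-free error bound for a trace-exponential acyclicity constraint.
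- **Operator-Norm Removal.** We prove a constructive removal theorem for arbitrary real matrices (Theorem 3.1). It gives an asymptotically optimal bound on the operator norm of a feedback arc set in terms of girth (Corollary 3.2).
- **Design Classification.** A dimension-free certificate exists exactly when the core is first order (Theorem 2.2). A unitarily invariant normalizer supports one exactly when it grows polynomially on the identity (Theorem 2.3).

## 2. Theoretical Analysis of Constraint Tolerances

### 2.1 A Fourth Axiom

A real square matrix is *acyclic* if its support has no directed cycle, loops included. Write $\|\cdot\|$ for the operator norm and $J$ for the all-ones matrix. Set
$$
\operatorname{dist}(W)=\min_{D\text{ acyclic}}\|W-D\|,\qquad \nu(W)=\max\{1,\|W\|_F\},\qquad H(M)=\operatorname{tr}e^{M}-d .
$$
Thus $\operatorname{dist}(W)\le r$ means that one DAG reproduces the prediction $xW$ to within $r\|x\|_2$ for every input $x$.

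A *core* is a continuous function $\varphi$ on $[0,1]$ with $0<\varphi(w)\le c'w$ for all $w>0$ and some constant $c'$. For fixed $\epsilon>0$ and $W\in[-1,1]^{d\times d}$, apply $\varphi$ entrywise and put
$$
\bar M(W)=\frac{\varphi(|W|)}{\|\varphi(|W|)\|_F+\epsilon},\qquad h_\varphi(W)=H(\bar M(W)).
$$
AHOC is the case $\varphi(w)=\alpha w^2+(1-\alpha)w$ with $0\le\alpha<1$, and S-AHOC further sets $\epsilon=1$. The constraint AAC of [2] has $\varphi(w)=w^2$. We use only these definitions from [2], and none of its theorems.

The **critical tolerance** of a constraint $h$ is
$$
\eta_h(d,t)=\inf\bigl\{h(W):\ W\in[-1,1]^{d\times d},\ \operatorname{dist}(W)\ge t\,\nu(W)\bigr\}.
$$
It is nondecreasing in $t$. For all constraints considered here it is nonincreasing in $d$, since one can add isolated nodes. We propose the following addition to the three axioms of [2].

**Axiom 2.1 (Uniform Correctness).** For every $t>0$, $\ \eta_h(t):=\inf_d\eta_h(d,t)>0$.

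*Consequence of Violation: every fixed stopping tolerance accepts matrices whose relative distance from the DAGs is bounded away from zero.*

### 2.2 Core Finding 1: The Core Must Be First Order

Call a core *first order* if $\liminf_{w\downarrow0}\varphi(w)/w>0$. Equivalently, $cw\le\varphi(w)\le c'w$ on $[0,1]$ for some $c>0$.

**Theorem 2.2 (Classification of Cores).** The constraint $h_\varphi$ is uniformly correct if and only if $\varphi$ is first order. NOTEARS, DAGMA and the spectral radius $\rho(W\circ W)$ are not uniformly correct.

*Implication: within this family, uniform correctness requires a kink of $w\mapsto\varphi(|w|)$ at zero. AHOC has one and AAC does not.*

### 2.3 Core Finding 2: The Normalizer Must Grow Polynomially

Let $\Phi$ be a norm on finitely supported real sequences that is invariant under permutations and sign changes, with $\Phi(1,0,\dots)=1$. Let $\|M\|_\Phi$ be its value on the singular values of $M$. Normalizing by this norm places the core in its unit ball. Call $\Phi$ *admissible* if, for every $t>0$,
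$$
\inf\{H(M):\ M\ge0\text{ of any size},\ \|M\|_\Phi\le1,\ \operatorname{dist}(M)\ge t\}>0 .
$$
Inequalities between matrices or vectors are entrywise throughout.

**Theorem 2.3 (Classification of Normalizers).** $\Phi$ is admissible if and only if
$$
\liminf_{d\to\infty}\frac{\ln\|I_d\|_\Phi}{\ln d}>0 .
$$

*Implication: the Frobenius norm and every other finite Schatten norm work. The operator norm does not, and neither does any norm that grows subpolynomially on the identity.*

### 2.4 The Rounding Barrier

Even for AHOC, both the metric and the rounding rule matter.

**Proposition 2.4.** Let $\varphi$ be first order. For each property below there is a sequence of matrices with that property along which $h_\varphi(W)\to0$ and $\nu(W)\to1$.

1. The Frobenius distance from $W$ to the acyclic matrices is $1/\sqrt3$.
2. Every magnitude threshold that makes $W$ acyclic changes it by at least $1$ in operator norm.

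*Implication: a dimension-free guarantee cannot be stated in Frobenius distance, and post-hoc thresholding cannot deliver one.*

### 2.5 The Algorithmic Solution: Rounding by One Linear Program

> **Algorithm 1 (Certified Rounding).**
>
> **Input:** $W\in\mathbb R^{d\times d}$, a scale $\tau>0$, and $\gamma\in(0,\frac12]$.
>
> 1. Set $A=|W|/\tau$ and $c_v=\min\{1,\sum_uA_{uv}^2\}$. Define
> $$f_u(x)=\sum_v\min\{c_vx_u,\ \gamma^{-1}A_{uv}x_v\}.$$
> 2. Maximize $\sum_ux_u$ subject to $0\le x\le\mathbf 1+f(x)$. If the problem is unbounded, report **failure**.
> 3. At a maximizer $x$, call an arc $(u,v)$ *strong* if $A_{uv}>0$ and $c_vx_u\le\gamma^{-1}A_{uv}x_v$. Let $N$ be $A$ with its strong arcs set to zero.
> 4. Solve $(\gamma I-N)a=\mathbf 1$ and $(\gamma I-N^\top)b=\mathbf 1$.
> 5. Set $W_{uv}$ to zero whenever $(u,v)$ is strong or $a_v/b_v\ge a_u/b_u$.
>
> **Output:** the resulting matrix $\widehat W$.

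Step 2 is a linear program, with one auxiliary variable for each minimum. Table 1 summarizes what the different constraints certify.

**Table 1: Theoretical Comparison** (as $t\to0$).

| Constraint | Core | Uniformly correct | $\eta_h(t)$ |
|---|---|---|---|
| NOTEARS, DAGMA, AAC | quadratic | no | $0$ |
| AHOC, S-AHOC | hybrid | yes | $t^{(3+o(1))/t^2}$ |
| $-\ln\det(I-\bar M)$ | hybrid | yes | $t^{(1+o(1))/t^2}$ |

## 3. Theoretical Guarantees: The Price of a Certificate

### 3.1 A Removal Theorem

**Theorem 3.1 (Operator-Norm Cycle Removal).** Let $W\in\mathbb R^{d\times d}$, $\tau>0$ and $\gamma\in(0,\frac12]$. Let $s\ge1$ satisfy $s\ge\min\{d,\|W\|_F^2/\tau^2\}$, and put
$$
k=\lfloor(1+2\gamma)s\rfloor+74,\qquad B=9\gamma^{-3}\ln(4s/\gamma).
$$
Either Algorithm 1 returns an acyclic $\widehat W$ with $\|W-\widehat W\|\le(1+\gamma)\tau$, or it fails and
$$
\sum_{j=2}^{k}(B/\tau)^j\operatorname{tr}\bigl(|W|^j\bigr)\ge\tfrac12. \tag{1}
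$$

*Implication: the relevant walk length is $\|W\|_F^2/\tau^2$, with leading constant one, however many nodes there are.*

**Corollary 3.2 (Feedback Arc Sets of Small Norm).** Suppose that every directed cycle of $W$ has length at least $g\ge76$. Then setting some entries to zero yields an acyclic $\widehat W$ with
$$
\|W-\widehat W\|\le\frac{\|W\|_F}{\sqrt{g-74}} .
$$
The unweighted directed $g$-cycle has $\operatorname{dist}(W)=\|W\|_F/\sqrt g$, so the bound is asymptotically optimal.

### 3.2 Main Result

**Theorem 3.3 (Sharp Tolerance Law).** Let $h=h_\varphi$ for a first-order core, for example AHOC or S-AHOC. Put $n=\min\{d,\lfloor t^{-2}\rfloor\}$. Uniformly in $d$ and $t$, as $n\to\infty$,
$$
\ln\frac1{\eta_h(d,t)}=\Bigl(1+O\Bigl(\frac{\ln\ln n}{\ln n}\Bigr)\Bigr)\,n\ln\frac nt . \tag{2}
$$
The implied constant depends only on $\varphi$ and $\epsilon$. Moreover:

1. **Exact Rounding.** There is an explicit tolerance $\eta_0(d,t)$, also satisfying (2), with the following property. If $W\in[-1,1]^{d\times d}$ and $h(W)<\eta_0$, then Algorithm 1 returns an acyclic $\widehat W$ with $\|W-\widehat W\|<t\,\nu(W)$. The parameters are given in Appendix C.
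2. **Dimension-Free Error Bound.** We have $\eta_h(t)=t^{(3+o(1))/t^2}$ as $t\to0$. Consequently, as $\eta\to0$,
$$
\sup_{d}\ \sup_{\substack{W\in[-1,1]^{d\times d}\\ h(W)\le\eta}}\frac{\operatorname{dist}(W)}{\nu(W)}=(1+o(1))\sqrt{\frac{3\ln\ln(1/\eta)}{2\ln(1/\eta)}} .
$$
3. **Log-Determinant Variant.** For $h(W)=-\ln\det(I-\bar M(W))$, equation (2) and part 1 hold with $n\ln(1/t)$ in place of $n\ln(n/t)$.

*Implication: at this precision no weighted digraph, sparse or dense, hides from AHOC better than a single cycle of length $n$.*

**Remark 3.4 (Smoothing).** Wu and Li optimize a version of AHOC in which $|W_{uv}|$ is replaced by $(W_{uv}^2+\delta^2)^{1/2}$. Part 1 also holds for this version whenever $d\delta\le1$. The smoothed constraint is strictly positive, so $\delta$ must be small for the tolerance to be attainable.

**Remark 3.5 (A Concrete Case).** The directed 9-cycle with unit weights has $\operatorname{dist}(W)=1$ and $\nu(W)=3$. For every $\alpha$ and $\epsilon$, its AHOC value is at most
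$$
9\sum_{r\ge1}\frac{3^{-9r}}{(9r)!}<1.3\times10^{-9}.
$$
A tolerance of $10^{-8}$ therefore cannot certify a relative error below $1/3$ once $d\ge9$.

## 4. Limitations and Future Work

**Scope of the Certificate.** The results concern feasibility and do not address recovery of the data-generating graph. They are informative only when $\|W\|\ge t\,\nu(W)$, since otherwise the zero matrix already meets the error bound.

**Size of the Tolerance.** The tolerances in (2) soon fall below floating-point resolution, and the theorem shows that this is unavoidable in the worst case. As a practical check, the bound $\operatorname{dist}(W)\le\rho(|W|)$ from Lemma A.1 is preferable. We report no experiments.

**Finer Questions.** By interpolation, the deleted part in Theorem 3.3 has Schatten $p$-norm at most $t^{1-2/p}\nu(W)$ for every $p>2$. Proposition 2.4 rules out a dimension-free bound at $p=2$. We do not know the optimal rate for $2<p<\infty$, the second-order term in (2), or whether the constant $74$ in Corollary 3.2 can be removed.

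## 5. Conclusion

The first-order term in AHOC gives small constraint values a meaning that does not degrade with dimension. The tolerance needed for relative error $t$ is $t^{(3+o(1))/t^2}$, and at that tolerance an exact DAG can be extracted by linear programming.

## Appendix A. Proofs for Section 2

### A.1 Preliminaries

We use three elementary facts.

- If $|Y|\le Z$, then $\|Y\|\le\|Z\|$.
- For $j\ge2$, $\ |\operatorname{tr}Y^j|\le\|Y\|_F^j$.
- If all off-diagonal entries of $W\in\mathbb R^{d\times d}$ equal $w>0$, then
$$\operatorname{dist}(W)\ge w\lfloor d/2\rfloor. \tag{3}$$

For the last fact, note that an acyclic matrix vanishes on the block leading from the last $\lfloor d/2\rfloor$ nodes of a topological order to the first $\lfloor d/2\rfloor$.

Now let $cw\le\varphi(w)\le c'w$, and put $X=|W|/\nu(W)$. The denominator of $\bar M$ lies between $\min\{c,\epsilon\}\,\nu(W)$ and $(c'+\epsilon)\,\nu(W)$. Hence
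$$
\frac{c}{c'+\epsilon}\,X\ \le\ \bar M(W)\ \le\ \frac{c'}{\min\{c,\epsilon\}}\,X. \tag{4}
$$

The next lemma is a short consequence of the classical diagonal scaling of nonnegative matrices [13].

**Lemma A.1 (Ordering by Resolvent Ratios).** Let $N\ge0$ and $r>\rho(N)$. Put $a=(rI-N)^{-1}\mathbf 1$ and $b=(rI-N^\top)^{-1}\mathbf 1$. Let $N_0$ be the part of $N$ on the pairs $(u,v)$ with $a_v/b_v\ge a_u/b_u$. Then $N-N_0$ is acyclic and $\|N_0\|\le r$. In particular, $\operatorname{dist}(W)\le\rho(|W|)$ for every $W$.

*Proof.* The Neumann series gives $a,b>0$. Also $Na\le ra$ and $N^\top b\le rb$. Set
$$
q_u=\sqrt{a_u/b_u},\qquad z_u=\sqrt{a_ub_u},\qquad N'_{uv}=N_{uv}\,q_v/q_u .
$$
Then $(N'z)_u=(Na)_u/q_u\le rz_u$ and $(N'^\top z)_v=q_v(N^\top b)_v\le rz_v$. So $N'^\top N'z\le r^2z$ with $z>0$, which gives $\|N'\|\le r$.

Since $0\le N_0\le N'$, we get $\|N_0\|\le r$. Along each arc of $N-N_0$ the value of $q$ strictly decreases, so $N-N_0$ is acyclic. For the last claim, take $N=|W|$, delete the same entries from $W$, and let $r\downarrow\rho(|W|)$. ∎

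### A.2 Proof of Theorem 2.2

Sufficiency follows from Theorem 3.3 and the monotonicity of $\eta_h$. The proof of Theorem 3.3 does not use the present theorem.

For necessity, take $w\downarrow0$ along a sequence with $\varphi(w)/w\to0$. Let $d=\lfloor1/w\rfloor$ and $W=w(J-I)$. Then $\nu(W)=1$, and (3) gives $\operatorname{dist}(W)\ge\frac12-o(1)$. The matrix $\bar M(W)$ has zero diagonal, and its Frobenius norm is at most $d\varphi(w)/\epsilon\to0$. Therefore
$$
h_\varphi(W)\le\sum_{j\ge2}\|\bar M(W)\|_F^j/j!\to0 .
$$

For the same matrices, $W\circ W$ has zero diagonal and $\|W\circ W\|_F\le w$. So $\rho(W\circ W)\to0$. The trace series defining NOTEARS, and DAGMA at any fixed value of its parameter, also tend to zero. ∎

### A.3 Proof of Theorem 2.3

Write $\iota_d=\|I_d\|_\Phi$. The norm $\Phi$ is monotone in the absolute values of its arguments. Hence $\iota_d$ is nondecreasing, and the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of a $d\times d$ matrix $M$ satisfy
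$$
\sigma_i\,\iota_i\le\|M\|_\Phi\le\sigma_1\iota_d .
$$

**Sufficiency.** If the lower limit is positive, then $\Lambda=\sum_i\iota_i^{-p}<\infty$ for some positive integer $p$. Suppose that a sequence of matrices $M\ge0$ has $\|M\|_\Phi\le1$, $\operatorname{dist}(M)\ge t$ and $H(M)\to0$.

By Weyl's inequality, the eigenvalues satisfy $\sum_i|\lambda_i|^p\le\sum_i\sigma_i^p\le\Lambda$. Let $e_j$ be the $j$-th elementary symmetric function of the numbers $\lambda_i^p$. Then $|e_j|\le\Lambda^j/j!$.

For each fixed $j\ge1$ we have $0\le\operatorname{tr}M^{pj}\le(pj)!\,H(M)\to0$. Newton's identities then give $e_j\to0$ for each $j\ge1$. By dominated convergence,
$$
\det(I-zM^p)=\sum_{j\ge0}(-z)^je_j\to1\quad\text{uniformly on }|z|\le t^{-p}.
$$
However, $\rho(M)$ is an eigenvalue of $M$, and $\rho(M)\ge t$ by Lemma A.1. The determinant therefore has a zero in this disc, a contradiction.

**Necessity.** We use random Cayley digraphs, in the manner of [14]. Fix $k\ge2$. If the lower limit is zero, there are arbitrarily large $d'$ with $\iota_{d'}\le(d')^{1/(10k)}$. Choose a prime $d\in[d'/2,d']$, so that $\iota_d\le(2d)^{1/(10k)}$.

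Let $r=\lfloor d^{1/(2k)}\rfloor$, and draw $g_1,\dots,g_r$ independently and uniformly from $\mathbb Z_d$. With $\Pi$ the cyclic shift matrix, put $P=r^{-1}\sum_i\Pi^{g_i}$. Then
$$
\operatorname{tr}P^j=d\,r^{-j}\,\#\{(i_1,\dots,i_j):g_{i_1}+\dots+g_{i_j}=0\}.
$$
For $j<d$ each such sum is uniform on $\mathbb Z_d$, because $d$ is prime. Consider three events.

1. With probability at least $1-kr^k/d\ge1-k/\sqrt d$, we have $\operatorname{tr}P^j=0$ for all $1\le j\le k$.
2. The expectation of $\operatorname{tr}P^j$ is $1$ for $j<d$, and is at most $d\le j$ otherwise. So $\sum_{j>k}\operatorname{tr}P^j/j!$ has expectation at most $2/k!$. It is at most $4/k!$ with probability at least $1/2$.
3. The eigenvalue of $P$ at each nontrivial character is an average of $r$ independent, centered variables of modulus one. Since $P$ is circulant, Hoeffding's inequality gives $\|P-J/d\|\le r^{-1/4}$ with probability at least $1-4d\,e^{-\sqrt r/4}$.

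For large $d$, some outcome satisfies all three. For that outcome,
$$
\|P\|_\Phi\le1+r^{-1/4}\iota_d\le2,\qquad \operatorname{dist}(P)\ge\lfloor d/2\rfloor/d-r^{-1/4}\ge1/3,
$$
where the second bound uses (3). Thus $M=P/2$ has $\|M\|_\Phi\le1$, $\operatorname{dist}(M)\ge1/6$ and $H(M)\le4/k!$. Since $k$ is arbitrary, $\Phi$ is not admissible. ∎

### A.4 Proof of Proposition 2.4

(1) Take $m$ disjoint directed triangles with all weights $(3m)^{-1/2}$, so that $\|W\|_F=1$. One entry of each triangle must vanish, and this suffices. The Frobenius distance is therefore $1/\sqrt3$. By (4), $h_\varphi(W)=O(m\cdot m^{-3/2})\to0$.

(2) Take all arcs from one set of $m$ nodes to a disjoint set of $m$ nodes, each with weight $1/m$. Add a separate 2-cycle with weights $2/m$. Then $\nu(W)\to1$, and $h_\varphi(W)=O(m^{-2})$ by (4). A threshold that breaks the 2-cycle deletes the whole bipartite block, whose operator norm is $1$. ∎

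## Appendix B. Proof of the Removal Theorem (Theorem 3.1)

### B.1 Notation and Strategy

We keep the notation of Algorithm 1, and note that $\sum_vc_v\le s$. On the nonnegative orthant, $f$ is continuous, concave, piecewise linear, nondecreasing and positively homogeneous. The feasible set in step 2 is thus a polyhedron containing $0$, and the objective either attains its maximum or is unbounded. This is a linear-programming form of the Collatz–Wielandt alternative for monotone homogeneous maps [15].

Stage 1 turns a maximizer into a DAG. Stage 2 turns an unbounded direction into many short cycles.

### B.2 Stage 1: A Bounded Program Yields a DAG

**Step 1.1: The constraints are tight.** Let $x$ be a maximizer. If $x_u<1+f_u(x)$, raise $x_u$ by the slack. No coordinate of $f$ decreases, so the new point is feasible and has a larger objective. Hence $x=\mathbf 1+f(x)$, and in particular $x>0$.

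Write $A=S+N$, where $S$ holds the strong arcs. Then for every $u$,
$$
x_u\sum_{v:S_{uv}>0}c_v+\gamma^{-1}(Nx)_u=f_u(x)<x_u. \tag{5}
$$

**Step 1.2: The strong arcs have norm at most one.** By (5), $\sum_{v:S_{uv}>0}c_v<1$ for every $u$. So each nonzero column $v$ of $S$ has $0<c_v<1$, which means that $c_v=\sum_uA_{uv}^2\ge\sum_uS_{uv}^2$. For any vector $z$, Cauchy–Schwarz gives
$$
\|Sz\|_2^2\le\sum_u\Bigl(\sum_{v:S_{uv}>0}c_v\Bigr)\Bigl(\sum_{v:S_{uv}>0}\frac{S_{uv}^2z_v^2}{c_v}\Bigr)\le\sum_vz_v^2 .
$$

**Step 1.3: The remaining arcs can be ordered.** By (5), $Nx<\gamma x$, so $\rho(N)<\gamma$. Apply Lemma A.1 with $r=\gamma$. The output $\widehat W$ has the support of $N-N_0$ and is therefore acyclic. Also $|W-\widehat W|=\tau(S+N_0)$, so $\|W-\widehat W\|\le(1+\gamma)\tau$.

### B.3 Stage 2: An Unbounded Program Yields Short Cycles

We use the following published result.

**Theorem (Shen [12]).** A digraph on $m$ vertices, without loops or repeated arcs and with minimum out-degree at least $r>0$, has a directed cycle of length at most $m/r+73$.

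**Step 2.1: A dominated matrix with large row sums.** Take feasible points whose $\ell_1$ norms tend to infinity, divide each by its norm, and pass to a convergent subsequence. The limit is a nonzero $x\ge0$ with $x\le f(x)$. On $U=\{u:x_u>0\}$ define
$$
Q_{uv}=\min\{c_v,\ \gamma^{-1}A_{uv}x_v/x_u\},\qquad u,v\in U.
$$
Indices outside $U$ contribute nothing to $f_u(x)$. The ratios $x_v/x_u$ cancel around any closed walk. Consequently
$$
\sum_{v\in U}Q_{uv}\ge1,\qquad Q_{uv}\le c_v,\qquad \operatorname{tr}Q^j\le\gamma^{-j}\operatorname{tr}A^j. \tag{6}
$$
Keeping $Q$ fixed, increase one $c_v$ if necessary so that $\sum_{v\in U}c_v=s$. This preserves (6).

**Step 2.2: A random unweighted digraph.** Put $\ell=\ln(4s/\gamma)$ and $m=\lceil8s\ell/\gamma^2\rceil$. Since $s\ell/\gamma^2>2$,
$$
2s\le m,\qquad m+1\le9s\ell/\gamma^2. \tag{7}
$$
Draw independent labels $\xi_0,\dots,\xi_m\in U$ with $\Pr(\xi_i=v)=c_v/s$. Given the labels, include each arc $i\to i'$ with $i\ne i'$ independently, with probability $Q_{\xi_i\xi_{i'}}/c_{\xi_{i'}}$. Call the resulting digraph on $\{0,\dots,m\}$ $G$. Labels with $c_v=0$ are never drawn, and their columns in $Q$ vanish.

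**Step 2.3: The digraph usually has a short cycle.** Given $\xi_i=u$, the out-degree of $i$ is binomial with $m$ trials and success probability $s^{-1}\sum_vQ_{uv}\ge1/s$. By the Chernoff bound, it is below $(1-\gamma)m/s$ with probability at most
$$
e^{-\gamma^2m/(2s)}\le e^{-4\ell}=\bigl(\gamma/(4s)\bigr)^4 .
$$
By (7) and $\ell\le4s/\gamma$, the probability that this happens at some vertex is at most
$$
\frac{36s^2}{\gamma^3}\cdot\frac{\gamma^4}{256s^4}<\frac12 .
$$
So with probability at least $1/2$, Shen's theorem gives a cycle in $G$ of length at most
$$
\frac{(m+1)s}{(1-\gamma)m}+73\le(1+2\gamma)s+74 .
$$
Here we used $1/(1-\gamma)\le1+2\gamma\le2$ and $m\ge2s$. The length is an integer, so it lies between $2$ and $k$.

**Step 2.4: Counting.** A specified directed cycle on $j\ge2$ distinct vertices is present in $G$ with probability
$$
\sum_{u_1,\dots,u_j}\ \prod_{i=1}^j\frac{c_{u_i}}{s}\cdot\frac{Q_{u_iu_{i+1}}}{c_{u_{i+1}}}=s^{-j}\operatorname{tr}Q^j ,
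$$
where $u_{j+1}=u_1$ and the sum runs over labels of positive probability. There are at most $(m+1)^j$ such cycles. A union bound, followed by (6) and (7), gives
$$
\frac12\le\sum_{j=2}^k\Bigl(\frac{m+1}{s}\Bigr)^j\operatorname{tr}Q^j\le\sum_{j=2}^kB^j\operatorname{tr}A^j .
$$
This is (1). ∎

### B.4 Proof of Corollary 3.2

Assume $W\ne0$. Choose $1\le s<g-74$ and $\tau=\|W\|_F/\sqrt s$. For all sufficiently small $\gamma$ we have $k<g$. Every trace in (1) then vanishes, so Algorithm 1 succeeds with error at most $(1+\gamma)\|W\|_F/\sqrt s$.

Let $\gamma\downarrow0$ and then $s\uparrow g-74$. There are finitely many sets of entries to delete, so one of them satisfies the limiting bound. ∎

## Appendix C. Proof of the Sharp Tolerance Law (Theorem 3.3)

**Step 1: A common form.** Set $\beta=1$ for $h_\varphi$ and $\beta=0$ for the log-determinant variant. These constraints equal $\sum_j\operatorname{tr}\bar M^j/j!$ and $\sum_j\operatorname{tr}\bar M^j/j$ respectively. The second series converges because $\|\bar M\|_F<1$.

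We have $j^{-j}\le1/j!\le(e/j)^j$ and $2^{-j}\le1/j\le1$. Together with (4), these give a constant $K\ge1$, depending only on $\varphi$ and $\epsilon$, such that
$$
\sum_{j\ge1}(Kj^\beta)^{-j}\operatorname{tr}X^j\ \le\ h(W)\ \le\ \sum_{j\ge1}(K/j^\beta)^{j}\operatorname{tr}X^j,\qquad X=\frac{|W|}{\nu(W)}. \tag{8}
$$
Write $T=\ln(n^\beta/t)$. Since $t\le n^{-1/2}$, we have $T\ge\frac12\ln n$. We will show that
$$
\ln(1/\eta_h(d,t))=\bigl(1+O(\ln\ln n/\ln n)\bigr)\,nT .
$$

**Step 2: The certificate.** For $n\ge8$ set
$$
\gamma=\frac1{\ln n},\qquad \theta=\frac t{1+2\gamma},\qquad \tau=\theta\,\nu(W),\qquad s=(1+2\gamma)^2(n+1).
$$
If $n=d$, then $s\ge d$. Otherwise $t^{-2}<n+1$, and $s\ge\theta^{-2}\ge\|W\|_F^2/\tau^2$. So Theorem 3.1 applies. With its $k$ and $B$, define
$$
\eta_0(d,t)=\frac12\Bigl(\frac{\theta}{BKk^\beta}\Bigr)^{k}.
$$
If Algorithm 1 fails, then (1) and the lower bound in (8) give
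$$
\frac12\le\sum_{j=2}^k(B/\theta)^j\operatorname{tr}X^j\le\Bigl(\frac{BKk^\beta}{\theta}\Bigr)^kh(W),
$$
so $h(W)\ge\eta_0$. Hence $h(W)<\eta_0$ forces success, with error at most $(1+\gamma)\theta\,\nu(W)<t\,\nu(W)$. It follows that $\eta_h(d,t)\ge\eta_0$.

Now $k=n(1+O(1/\ln n))$ and $\ln B=O(\ln\ln n)$. Therefore
$$
\ln\frac1{\eta_h(d,t)}\le\ln\frac1{\eta_0}=k\bigl(T+O(\ln\ln n)\bigr)=\Bigl(1+O\Bigl(\frac{\ln\ln n}{\ln n}\Bigr)\Bigr)nT .
$$

**Step 3: The matching example.** Let $W$ be a directed $n$-cycle with weights $t$, together with $d-n$ isolated nodes. Then $\nu(W)=1$. Every acyclic matrix vanishes at some position of the cycle, so $\operatorname{dist}(W)\ge t$.

For large $n$ we have $Kt\le1/2$, and the upper bound in (8) gives
$$
h(W)\le n\sum_{r\ge1}(Kt/n^\beta)^{nr}\le2n\,(Kt/n^\beta)^n .
$$
Thus $\ln(1/\eta_h(d,t))\ge nT-O(n)$. With Step 2, this proves (2) and parts 1 and 3.

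**Step 4: Removing the dimension.** The function $\eta_h(d,t)$ is nonincreasing in $d$, and (2) is uniform over $d\ge t^{-2}$. For $h=h_\varphi$ this gives
$$
\ln(1/\eta_h(t))=(3+o(1))\,t^{-2}\ln(1/t).
$$
Put $L=\ln(1/\eta)$ and $t=\kappa\sqrt{3\ln L/(2L)}$ for fixed $\kappa>0$. The right-hand side above becomes $(\kappa^{-2}+o(1))L$.

- If $\kappa>1$, then eventually $\eta_h(t)>\eta$. So $h(W)\le\eta$ forces $\operatorname{dist}(W)<t\,\nu(W)$.
- If $\kappa<1$, then eventually $\eta_h(t)<\eta$. So some $W$ has $h(W)<\eta$ and $\operatorname{dist}(W)\ge t\,\nu(W)$.

This proves part 2. ∎

**Proof of Remark 3.4.** The smoothed core is entrywise at least $(1-\alpha)|W|$. Its Frobenius norm is at most $\|W\|_F+d\delta\le2\nu(W)$. After normalization it therefore dominates $\frac{1-\alpha}{2+\epsilon}X$. So the lower bound in (8) holds with a possibly larger $K$, and Step 2 uses no other property of $h$. ∎
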